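\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\def\cA{\mathcal{A}}\def\cF{\mathcal{F}}\def\cL{\mathcal{L}}\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}\def\cS{\mathcal{S}}\def\cU{\mathcal{U}}
\def\BE{\mathbb{E}}\def\BI{\mathbb{I}}\def\BP{\mathbb{P}}\def\BR{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Adversarial Markov Decision Processes with Unknown Features of Bounded Norm and Arbitrary Dimension}
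\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns adversarial MDPs with full-information feedback whose transition kernel factors through unknown features. The usual definition of a low-rank MDP bounds both the dimension $d$ and a norm $B$ of the factorization, and sets $B=\sqrt d$. We separate the two parameters. With $K$ episodes, $A$ actions, $M$ candidate models and effective horizon $H$, we prove that for $B\le\sqrt d$ and under explicit size conditions the minimax regret is
\[
\widetilde\Theta\Big(H^{3/2}\sqrt{AK\ln M\cdot\min\{B\sqrt d,\;B^2\sqrt A\}}\Big).
\]
The bound on the rank can therefore be removed, and the exact price is that $\sqrt A$ becomes $A^{3/4}$. We then replace the Euclidean norm by the norm of any infinite-dimensional Banach space. Polynomial regret bounds exist if and only if the space has finite cotype. If its cotype index is $q$, the optimal exponent of $B$ is $q/2$ and that of $A$ is $\frac12\sum_{j\ge0}(1-j/q)_+$, which equals $(q+1)/4$ for integer $q$. The lower bounds use a fixed loss. One algorithm, which is not told the norm, matches them all against adversarial losses.
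\end{abstract}

\section{Introduction}
Low-rank Markov decision processes (MDPs) are a standard model of reinforcement learning (RL) with an unknown representation \citep{flambe,repucb}. Their definition has two parts. The first says that $P^\star(s'\mid s,a)=\ip{\phi^\star(s,a)}{\mu^\star(s')}$ for features in $\BR^d$. The second says that
\begin{equation}\label{eq:norm}
\|\phi^\star(s,a)\|\le1\qquad\text{and}\qquad\Big\|\sum_{s'}\mu^\star(s')g(s')\Big\|\le B\quad\text{for all }g:\cS\to[0,1],
\end{equation}
with the Euclidean norm and $B=\sqrt d$.

\citet{zhao} began the study of this model under adversarial losses with full-information feedback. They obtained regret of order $K^{5/6}$ and a lower bound of order $\sqrt{dAK}$, and observed that both bounds scale as $\sqrt A$. The dependence on $K$ has since been improved \citep{beating,hybrid}, and the optimal sample complexity for a fixed loss is known \citep{huang}. All of these results are stated in terms of the rank, and \citet{zhao} describe \eqref{eq:norm} as a mere normalization. Yet a learned representation may be very wide and still have small norm, in which case bounds in terms of the rank say nothing. This suggests the following question.

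\medskip
\textit{How far can the dependence on the rank be improved when the norm is held fixed, and does $\sqrt A$ remain the right dependence on the number of actions?}
\medskip

We answer both parts. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor, and define
\begin{equation}\label{eq:gamma}
\Gamma=\min\{B\sqrt d,\;B^2\sqrt A\},\qquad \kappa(q)=\sum_{j\ge1}\Big(1-\frac jq\Big)_+ .
\end{equation}
For Euclidean features, the minimax regret is $\widetilde\Theta(H^{3/2}\sqrt{A\Gamma K\ln M})$. At a fixed norm it grows as $d^{1/4}$ until $d=AB^2$ and then stops growing. Its limiting value is proportional to $BA^{3/4}$, so no dimension-free $\sqrt K$ bound can retain the factor $\sqrt A$. When \eqref{eq:norm} is imposed in another infinite-dimensional space, $\Gamma$ is replaced by $B^qA^{\kappa(q)}$, where $q\in[2,\infty]$ is the cotype index of the space. If $q=\infty$, learning can take exponentially many episodes. Table~\ref{tab} compares these results with earlier ones.

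The exponents come from rare transitions. In an $\ell_q$ norm, $A^j$ successor states that are each entered with probability $A^{-j/q}$ cost as much as one successor that is entered surely. We build an $A$-ary tree whose $j$th level is thinned in this way. Level $j$ multiplies the number of places to search by $A$ and the probability of reaching each by $A^{-j/q}$. It makes the problem harder exactly when $j<q$, and the total gain is $A^{\kappa(q)}$ (Section~\ref{sec:lower}).

The main step in the upper bound is to show that no MDP does better than this tree. The usual one-step argument bounds $\sum_{s'}\max_{s,a}P^\star(s'\mid s,a)$. That sum is not controlled by $B$: it is at least $\sqrt n$ if $n$ pairs each reach a private successor with probability $n^{-1/2}$. We show that the corresponding sum over several steps is controlled. Each transition improves an integrability exponent by a fixed amount, and each choice of action costs a smaller power of $A$ than the previous one (Lemma~\ref{lem:env}).

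\begin{table}[t]
\caption{Results for unknown features and a finite model class. The second to fourth entries were proved for finite horizons. The conditions on our lower bounds are given in Theorems~\ref{thm:lb} and~\ref{thm:lbY}. In the last row, $q$ is the cotype index and is assumed to be attained.}
\label{tab}
\centering\small
\begin{tabular}{lllc}
\toprule
Work & Losses & Guarantee & Allows $d=\infty$\\
\midrule
\citet{zhao} & Adversarial & $\widetilde O(H^2d\sqrt A\,K^{5/6}\ln M)$, $\Omega(\gamma^2H\sqrt{dAK})$ & No\\
\citet{beating} & Adversarial & $\widetilde O(H^3(d^2+A)K^{2/3})$, hiding $\ln M$ & No\\
\citet{hybrid} & Adversarial, linear & $\sqrt K$ regret at fixed rank & No\\
\citet{huang} & Fixed & $\widetilde\Theta(H^3dA\ln M/\epsilon^2)$ episodes & No\\
\midrule
This work, Euclidean & Adversarial & $\widetilde\Theta(H^{3/2}\sqrt{A\Gamma K\ln M})$ & Yes\\
This work, cotype $q$ & Adversarial & $\widetilde\Theta(H^{3/2}\sqrt{B^qA^{1+\kappa(q)}K\ln M})$ & Yes\\
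\bottomrule
\end{tabular}
\end{table}

\subsection{Additional Related Works}
\paragraph{RL with Function Approximation}
For known infinite-dimensional features, guarantees are usually stated through an effective dimension \citep{yangwang,be}, which \eqref{eq:norm} does not bound. \citet{xie} introduced coverability, showed that low-rank MDPs satisfy it, and gave the potential argument that we use in Appendix~\ref{app:bias}. \citet{amortila} study variants of coverability and derive from a second-moment condition a coverage bound that deteriorates with the target accuracy. \citet{golowich} treat $\ell_1$-bounded linear MDPs, where the norms $\|\mu^\star(s')\|$ are summable and the one-step argument applies.

The closest lower bounds are those of \citet{cheng}, \citet{zhao} and \citet{huang}, and tree instances appear in the tabular bound of \citet{domingues}. From \citet{huang} we take the device of letting the learner redraw a state before one irreversible choice, with many candidate models sharing the same $\mu$. This device accounts for the factors $\sqrt H$ and $\sqrt{\ln M}$. At $B=\sqrt d$ our rate is the regret counterpart of theirs, and we claim no novelty for that case.

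\paragraph{RL with Adversarial Losses}
Online optimization over occupancy measures is due to \citet{zimin}. \citet{hybrid} proposed running one full-information learner for each candidate transition and selecting among them. We combine this with likelihood-based elimination as in \citet{omle}.

\paragraph{Summing Operators}
Lemma~\ref{lem:dom} applies the little Grothendieck theorem and an argument of \citet{pisier86}. When there is only one action, Lemma~\ref{lem:env} is a form of the multiplication theorem for summing operators \citep{pietsch}. What is new in that lemma is the treatment of control, with the sharp power of $A$.

\section{Preliminaries}
\paragraph{Episodic Infinite-horizon Adversarial MDPs}
The state space $\cS$ is finite but arbitrarily large, and no bound depends on its size. There are $A\ge2$ actions $\cA=\{0,\dots,A-1\}$, a known initial distribution $d_0$, a discount factor $\gamma\in[0,1)$ and an unknown kernel $P^\star$. We write $z=(s,a)$, $(Pg)(z)=\sum_yP(y\mid z)g(y)$, and $\ip{\nu}{g}$ for the integral of $g$ against a measure $\nu$.

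\begin{definition}[Norm-bounded factorization]
Let $Y$ be a real Banach space. A kernel $P$ has a $(Y,B)$-factorization if $P(y\mid z)=\ip{\phi(z)}{\mu(y)}$ for maps $\phi:\cS\times\cA\to Y^*$ and $\mu:\cS\to Y$ that satisfy \eqref{eq:norm}.
\end{definition}

The low-rank MDPs of \citet{zhao} are the case $Y=\ell_2^d$ and $B=\sqrt d$. We allow $d=\infty$.

\begin{definition}[Cotype]
The space $Y$ has cotype $q\in[2,\infty)$ with constant $c_Y$ if $(\sum_j\|v_j\|^q)^{1/q}\le c_Y\BE\|\sum_j\epsilon_jv_j\|$ for all finite families $(v_j)$ in $Y$, where the $\epsilon_j$ are independent uniform signs. The cotype index $q_Y$ is the infimum of such $q$, with $\inf\emptyset=\infty$.
\end{definition}

For $1\le p<\infty$, the space $\ell_p$ has index $\max\{p,2\}$ and attains it. The space $\ell_\infty$ has index $\infty$.

\paragraph{Function Approximation}
\begin{assumption}\label{ass}
The learner knows a class $\cM$ of at most $M$ kernels, where $M\ge2$. Every member has a $(Y,B)$-factorization, and $P^\star\in\cM$.
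\end{assumption}

\paragraph{Interaction Protocol}
The adversary fixes losses $\ell_1,\dots,\ell_K:\cS\times\cA\to[0,1]$ in advance. In episode $k$ the learner selects a stationary policy $\pi_k$, possibly at random, and runs it from $d_0$. After each transition the episode ends with probability $1-\gamma$. The learner sees every transition, and then sees $\ell_k$.

Let $d^\pi_P(z)=(1-\gamma)\sum_{h\ge0}\gamma^h\BP^\pi_P(z_h=z)$ be the occupancy measure. The value of $\pi$ in episode $k$ is $V_k^\pi=H\ip{d^\pi_{P^\star}}{\ell_k}$. With $\pi^\star$ a minimizer of $\sum_kV_k^\pi$, the regret is
\[
\cR_K=\BE\sum_{k=1}^K\big(V_k^{\pi_k}-V_k^{\pi^\star}\big).
\]
The minimax regret $\cR^\star_K(Y,B)$ is the supremum, over $\cS$, $d_0$ and classes $\cM$ satisfying Assumption~\ref{ass}, of the best worst-case regret of a learner that knows $\cM$. Tildes hide polylogarithmic factors in $A$ and $K$.

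\section{Algorithm}
Algorithm~\ref{alg} is built from standard parts. Its purpose is to show that our lower bounds cannot be improved. It uses only the kernels in $\cM$ and needs no knowledge of $Y$, $B$ or the features.

\subsection{Policy Optimization in Each Candidate Model}
The occupancy measures of a kernel $P$ form a polytope $\Delta_P$. Each $x\in\Delta_P$ is generated by the policy $\pi(a\mid s)\propto x(s,a)$. Put $\bar d_P(z)=\max_\pi d^\pi_P(z)$ and $C_P=\sum_z\bar d_P(z)$. Starting from any $x_1^P\in\Delta_P$, we update
\begin{equation}\label{eq:omd}
x_{k+1}^P=\argmin_{x\in\Delta_P}\ \sqrt{\frac{2}{C_PK}}\,\ip{x}{\ell_k}+\frac12\sum_{z:\bar d_P(z)>0}\frac{(x(z)-x_k^P(z))^2}{\bar d_P(z)}.
\end{equation}
This is online mirror descent (OMD) with a quadratic regularizer. The loss that $P$ predicts for its own iterate is $v_k(P)=\ip{x_k^P}{\ell_k}\in[0,1]$.

\subsection{Selection and Elimination of Models}
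The learner draws a model by exponential weights on the predicted losses. It discards models that explain the data poorly. Let $\cL_k(P)$ be the product of $P(s'\mid s,a)$ over all transitions seen in the first $k$ episodes.

\begin{algorithm}[ht]
\caption{Exponential weights over surviving models}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\cM_1=\cM$ and $\eta=\sqrt{8\ln M/K}$.
\FOR{$k=1,\dots,K$}
\STATE Draw $P_k$ from $w_k(P)\propto\BI\{P\in\cM_k\}\exp(-\eta\sum_{j<k}v_j(P))$.
\STATE Run $\pi_k(a\mid s)\propto x_k^{P_k}(s,a)$. Observe the transitions and $\ell_k$.
\STATE Update $x^P_{k+1}$ by \eqref{eq:omd} for every $P\in\cM$.
\STATE Set $\cM_{k+1}=\{P\in\cM_k:\ MK\cdot\cL_k(P)\ge\max_{P'\in\cM_k}\cL_k(P')\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis}
\subsection{Regret Upper Bound}
\begin{theorem}\label{thm:ub}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} has the following guarantees.
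\begin{enumerate}
\item[(a)] If $Y=\ell_2^d$ with $1\le d\le\infty$, then
\[
\cR_K=O\Big(H^{3/2}\ln(3K)\sqrt{A\Gamma K\ln(MK)}\Big).
\]
\item[(b)] If $Y$ has cotype $q$ with constant $c_Y$, then, with a constant depending only on $q$,
\[
\cR_K=O_q\Big(H^{3/2}\ln(3K)\sqrt{(c_YB)^qA^{1+\kappa(q)}K\ln(MK)\ln^{q+1}(3A)}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Keep the bound $B=\sqrt d$ of \citet{zhao}, but let the features lie in a Hilbert space of any dimension. Part (a) still gives regret $\widetilde O(H^{3/2}A^{3/4}\sqrt{dK\ln M})$. Removing the rank assumption thus costs at most a factor $A^{1/4}$, and Theorem~\ref{thm:lb} shows that this factor is necessary.
\end{remark}

\subsection{Proof of Regret Upper Bound}
We first turn the norm bound into a property that does not mention features. For $r\ge1$, call $P$ \emph{$(r,R)$-dominated} if there is a probability measure $\nu$ on $\cS$ such that
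\begin{equation}\label{eq:dom}
(Pg)(z)^r\le R\ip{\nu}{g^r}\qquad\text{for all }z\text{ and all }g\ge0.
\end{equation}
Taking $g\equiv1$ shows that $R\ge1$.

\begin{lemma}[Domination]\label{lem:dom}
Let $P$ have a $(Y,B)$-factorization.
\begin{enumerate}
\item[(a)] If $Y=\ell_2^d$, then $P$ is $(2,2\pi B^2)$-dominated. If $d<\infty$, it is also $(1,\sqrt{2\pi d}\,B)$-dominated.
\item[(b)] If $Y$ has cotype $q$ with constant $c_Y$ and $r>q$, then $P$ is $(r,R)$-dominated with $R=q(2c_YB)^q\big(\frac r{r-q}\big)^r$.
\end{enumerate}
\end{lemma}

The next lemma is the central step. Given $r$ and $R$, write
\[
J=\lceil r\rceil,\qquad C=(J+1)RA^{1+\kappa(r)},\qquad\iota=\ln(3JMK).
\]

\begin{lemma}[Multi-step envelope]\label{lem:env}
If $P$ is $(r,R)$-dominated, there is $\psi:\cS\times\cA\to[0,\infty)$ with $\sum_z\psi(z)\le C$ such that, for every policy $\pi$, every $h\ge0$ and every $z$,
\[
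\BP^\pi_P(z_h=z\mid z_0,\dots,z_{h-J})\le\psi(z).
\]
For $h<J$ the conditioning is empty. In particular $C_P\le C$.
\end{lemma}

Suppose now that every kernel in $\cM$ is $(r,R)$-dominated. We split the regret as
\[
\frac{\cR_K}{H}=\underbrace{\sum_k\ip{x_k^{P^\star}-d^{\pi^\star}_{P^\star}}{\ell_k}}_{\textsc{OMD Regret Term}}
+\underbrace{\BE\sum_k\big(v_k(P_k)-v_k(P^\star)\big)}_{\textsc{Selection Term}}
+\underbrace{\BE\sum_k\ip{d^{\pi_k}_{P^\star}-d^{\pi_k}_{P_k}}{\ell_k}}_{\textsc{Estimation Bias Term}}.
\]

\paragraph{Bounding \textsc{OMD Regret Term} and \textsc{Selection Term}}
Both terms are regrets in full-information problems.
\begin{lemma}\label{lem:online}
The OMD regret term is at most $\sqrt{2CK}$. The selection term is at most $\sqrt{(K/2)\ln M}+1$.
\end{lemma}

\paragraph{Bounding \textsc{Estimation Bias Term}}
A surviving model is accurate on past data. The envelope limits how often new data can fall where the past data are sparse.
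\begin{lemma}\label{lem:bias}
The estimation bias term is at most $7\ln(3K)\big(HC+\sqrt{JHCK\iota}\big)$.
\end{lemma}

Appendix~\ref{app:ub} proves the four lemmas. If $K\ge HC$, adding the three bounds gives
\begin{equation}\label{eq:master}
\cR_K\le18H^{3/2}\ln(3K)\sqrt{JCK\iota}.
\end{equation}
If $K<HC$, then \eqref{eq:master} follows from $\cR_K\le HK$. The algorithm does not depend on $(r,R)$, so we may use the best valid pair.

For part (a), apply Lemma~\ref{lem:dom}(a) with $\kappa(1)=0$ and $\kappa(2)=1/2$. One of the two pairs gives $JC\le12\pi A\Gamma$. For part (b), apply Lemma~\ref{lem:dom}(b) with $r=q+1/\ln(3A)$. Then $(\frac r{r-q})^r\le((q+1)\ln(3A))^{q+1}$. The function $\kappa$ is continuous, and away from the integers its derivative is $\sum_{j<r}j/r^2\le1$. Hence $A^{\kappa(r)}\le3A^{\kappa(q)}$, which proves Theorem~\ref{thm:ub}.

\subsection{Regret Lower Bound}\label{sec:lower}
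Both theorems below hold with a single loss function that is known to the learner. All candidate kernels share one map $\mu$, so the class has the product form required by \citet{zhao}.

\begin{theorem}[Euclidean features]\label{thm:lb}
Let $4\le B\le\sqrt d$, where $d=\infty$ is allowed. Suppose that
\[
H\ge3+2\log_AB,\qquad M\ge(24A^2B^2H)^5,\qquad K\ge A\Gamma\max\{H,A/H\}\ln M.
\]
Then $\cR_K^\star(\ell_2^d,B)=\Omega\big(H^{3/2}\sqrt{A\Gamma K\ln M}\big)$.
\end{theorem}

\begin{theorem}[Arbitrary norms]\label{thm:lbY}
Let $Y$ be an infinite-dimensional Banach space and let $q=q_Y$.
\begin{enumerate}
\item[(a)] Suppose that $q<\infty$, $B\ge10$, $H\ge q(2+\log_AB)$, $M\ge(ABH)^{15q}$ and $K\ge(ABH)^{3q}\ln M$. Then
\[
\cR_K^\star(Y,B)=\Omega_q\Big(H^{3/2}\sqrt{B^qA^{1+\kappa(q)}K\ln M}\Big).
\]
\item[(b)] Suppose that $q=\infty$ and $H\ge2$. There are $M$ with $\ln M=O(H\ln A)$ and $K\ge A^{H-3}$ such that $\cR_K^\star(Y,4)=\Omega(HK)$.
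\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
The learner first chooses one of $m\asymp B^q$ hubs. Below each hub lies a thinned tree, and a failed transition in it leads back to the hub. Each of the $n$ leaves of these trees is a room that displays a fresh random label. In a room the learner may return to the hub or make an irreversible gamble. In one unknown room, an unknown coordinate of the label occasionally names a favorable gamble.

If a chosen room is reached with probability $p$, the difficulty is governed by $np$. The norm and dimension constraints allow $np\asymp\Gamma$ in Theorem~\ref{thm:lb} and $np\asymp B^qA^{\kappa(q)}$ in Theorem~\ref{thm:lbY}. A second-moment bound on stopped likelihood ratios shows that the learner cannot locate the room before it locates the coordinate. The Maurey--Pisier theorem then transfers the instance from $\ell_q$ to $Y$. Appendix~\ref{app:lb} gives the full proof.
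\end{proof}

\begin{remark}
Theorems~\ref{thm:ub} and~\ref{thm:lbY} agree up to logarithms and constants depending on $Y$ whenever $q_Y$ is attained. If $q_Y$ is finite but not attained, they still determine the exponents of $A$ and $B$, because $\kappa$ is continuous. For example, features bounded in $\ell_2$, $\ell_{3/2}$ and $\ell_{4/3}$ give the factors $BA^{3/4}$, $B^{3/2}A$ and $B^2A^{5/4}$. Since $q_Y\ge2$, no infinite-dimensional space permits an exponent of $A$ below $3/4$.
\end{remark}

\begin{remark}\label{rem:known}
\citet{zhao} use the dependence on $A$ to separate low-rank MDPs from MDPs with known features. This separation relies on the rank. For $d=\infty$, $B\ge6$ and large enough $K$, Theorem~\ref{thm:lb} holds even when $\phi^\star$ is known and only $\mu^\star$ is unknown (Appendix~\ref{app:params}).
\end{remark}

\section{Conclusions}
We determined how the minimax regret of adversarial low-rank MDPs depends on the rank and on the norm separately. The norm bound alone gives $\sqrt K$ regret, and the rank bound improves it by a factor of at most $A^{1/4}$. For other norms, the cotype index decides whether learning is possible and fixes the exponents. Two questions remain. Can the same rates be reached with only a maximum likelihood oracle? Are the logarithmic factors in $A$ in Theorem~\ref{thm:ub}(b) necessary?

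\section*{Limitations}
Algorithm~\ref{alg} enumerates $\cM$ and, unlike the algorithm of \citet{zhao}, is not oracle-efficient. The proofs are written for finite state spaces. The lower bounds use geometric termination of episodes and require $M$ and $K$ to exceed the stated polynomials. We have not optimized these thresholds or the constants.

\appendix
\section*{Appendix}
\section{Omitted Analysis of the Regret Upper Bound}\label{app:ub}
\subsection{From Norm Bounds to Domination}
\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Write $\mu(E)=\sum_{y\in E}\mu(y)$. Splitting $g$ into positive and negative parts gives
\begin{equation}\label{eq:2B}
\Big\|\sum_y\mu(y)g(y)\Big\|\le2B\|g\|_\infty.
\end{equation}

(a) By Lemma~\ref{lem:gt} and \eqref{eq:2B}, some probability measure $\nu$ satisfies
\[
(Pg)(z)^2\le\Big\|\sum_y\mu(y)g(y)\Big\|^2\le2\pi B^2\ip{\nu}{g^2}.
\]
For $d<\infty$, let $\xi$ be a standard Gaussian vector in $\BR^d$. Applying \eqref{eq:2B} to $g(y)=\operatorname{sign}\ip{\xi}{\mu(y)}$ gives
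\[
\sum_y\|\mu(y)\|=\sqrt{\pi/2}\;\BE\sum_y|\ip{\xi}{\mu(y)}|\le\sqrt{2\pi}\,B\,\BE\|\xi\|\le\sqrt{2\pi d}\,B.
\]
Since $P(y\mid z)\le\|\mu(y)\|$, the measure $\nu(y)\propto\|\mu(y)\|$ proves the second claim.

(b) We follow \citet{pisier86}. Choose disjoint sets $E_j\subseteq\cS$ that maximize $W=\sum_j\|\mu(E_j)\|^q$. We have $W\ge\|\mu(\cS)\|^q\ge1$. Cotype and \eqref{eq:2B} give $W\le(2c_YB)^q$. Choose unit functionals $\xi_j$ with $\ip{\xi_j}{\mu(E_j)}=\|\mu(E_j)\|$, and define
\[
\nu(E)=\frac1W\sum_j\|\mu(E_j)\|^{q-1}\ip{\xi_j}{\mu(E_j\cap E)}.
\]
This set function is additive and $\nu(\cS)=1$. The sets $E_j\setminus E$ together with $E$ are disjoint. H\"older's inequality and the maximality of $W$ therefore give
\[
|1-\nu(E)|^q=|\nu(\cS\setminus E)|^q\le\frac1W\sum_j\|\mu(E_j\setminus E)\|^q\le1-\frac{\|\mu(E)\|^q}W.
\]
Thus $\nu(E)\ge0$ for all $E$, and $\nu$ is a probability measure. By Bernoulli's inequality,
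\[
P(E\mid z)^q\le\|\mu(E)\|^q\le qW\nu(E).
\]
For $g\ge0$ put $t_0=(qW\ip{\nu}{g^r})^{1/r}$. Markov's inequality gives $P(\{g>t\}\mid z)\le\min\{1,(t_0/t)^{r/q}\}$. Integrating over $t>0$ yields $(Pg)(z)\le t_0\,r/(r-q)$, which is \eqref{eq:dom}.
\end{proof}

\subsection{The Multi-step Envelope}
\begin{proof}[Proof of Lemma~\ref{lem:env}]
Let $(\cU g)(s)=\max_a(Pg)(s,a)$. This operator is monotone and positively homogeneous. We track its iterates on the indicator $\mathbf 1_y$ of a state $y$.

\paragraph{One-step Inequalities}
Let $g\ge0$. If $0<\beta\le1/r$, Jensen's inequality and \eqref{eq:dom} give
\begin{equation}\label{eq:small}
P(g^\beta)(z)\le\big(P(g^{1/r})(z)\big)^{\beta r}\le(R\ip{\nu}{g})^\beta.
\end{equation}
Now let $1/r<\beta\le1$, so that $r>1$, and put $r'=r/(r-1)$. By \eqref{eq:dom} and duality, $P(\cdot\mid z)$ has a density $k_z$ with respect to $\nu$, and $Z_z=\ip{\nu}{k_z^{r'}}$ satisfies $Z_z^{1/r'}\le R^{1/r}$. Let $\nu_z$ be the probability measure $k_z^{r'}\nu/Z_z$. Write
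\[
k_zg^\beta=g^{1/r}\cdot(k_z^{r'}g)^{\beta-1/r}\cdot(k_z^{r'})^{1-\beta}.
\]
The three outer exponents are nonnegative and sum to one. H\"older's inequality gives
\begin{equation}\label{eq:large}
P(g^\beta)(z)\le\ip{\nu}{g}^{1/r}\big(Z_z\ip{\nu_z}{g}\big)^{\beta-1/r}Z_z^{1-\beta}\le(R\ip{\nu}{g})^{1/r}\ip{\nu_z}{g}^{\beta-1/r}.
\end{equation}

\paragraph{Iteration}
Let $\kappa_h=\sum_{j=1}^h(1-j/r)$. We claim that for $0\le h\le J-1$ there are probability vectors $\lambda_1,\dots,\lambda_h$ on $\cS$ and functions $g_{h,y}\ge0$ with $\sum_yg_{h,y}\equiv1$ such that
\begin{equation}\label{eq:ind}
(\cU^h\mathbf 1_y)(s)\le A^{\kappa_h}\,g_{h,y}(s)^{1-h/r}\prod_{j=1}^h(R\lambda_j(y))^{1/r}\qquad\text{for all }s,y.
\end{equation}
For $h=0$ take $g_{0,y}=\mathbf 1_y$. Suppose that \eqref{eq:ind} holds and $h+1\le J-1$. Then $h+1<r$, so $\beta=1-h/r>1/r$. Define
\[
\lambda_{h+1}(y)=\ip{\nu}{g_{h,y}},\qquad g_{h+1,y}(s)=\frac1A\sum_a\ip{\nu_{(s,a)}}{g_{h,y}}.
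\]
Both sum to one over $y$, and $\max_a\ip{\nu_{(s,a)}}{g_{h,y}}\le Ag_{h+1,y}(s)$. Applying $\cU$ to \eqref{eq:ind} and using \eqref{eq:large} proves the claim for $h+1$.

At $h=J-1$ we have $\kappa_h=\kappa(r)$ and $\beta=1-h/r\in(0,1/r]$. Put $\lambda_J(y)=\ip{\nu}{g_{J-1,y}}$. One more step, now using \eqref{eq:small}, removes the dependence on $s$:
\begin{equation}\label{eq:last}
\max_s(\cU^J\mathbf 1_y)(s)\le A^{\kappa(r)}(R\lambda_J(y))^\beta\prod_{j=1}^{J-1}(R\lambda_j(y))^{1/r}.
\end{equation}
Up to a factor of at most $RA^{\kappa(r)}$, the right sides of \eqref{eq:ind} and \eqref{eq:last} are weighted geometric means of probability vectors indexed by $y$. By H\"older's inequality, each sums over $y$ to at most $RA^{\kappa(r)}$.

\paragraph{The Envelope}
Set
\[
\psi(y,a)=\max_s(\cU^J\mathbf 1_y)(s)+\sum_{h=0}^{J-1}\ip{d_0}{\cU^h\mathbf 1_y}.
\]
Its total mass is at most $A(J+1)RA^{\kappa(r)}=C$. Whatever actions are taken, the probability of being at $y$ exactly $h$ steps after $s$ is at most $(\cU^h\mathbf 1_y)(s)$. Hence the first term of $\psi$ gives the claim for $h\ge J$, and the second gives it for $h<J$. Averaging over $h$ yields $d_P^\pi\le\psi$.
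\end{proof}

\subsection{Bounding \textsc{OMD Regret Term} and \textsc{Selection Term}}
\begin{proof}[Proof of Lemma~\ref{lem:online}]
Update \eqref{eq:omd} is projected gradient descent for the norm $\|x\|^2=\sum_zx(z)^2/\bar d_P(z)$. Elements of $\Delta_P$ are nonnegative and have norm at most one, so the squared diameter is at most $2$. The squared dual norm of $\ell_k$ is $\sum_z\bar d_P(z)\ell_k(z)^2\le C_P$. Lemma~\ref{lem:ogd} gives regret at most $\sqrt{2C_PK}\le\sqrt{2CK}$.

For each $P$, the ratio $\cL_k(P)/\cL_k(P^\star)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, $P^\star\in\cM_{K+1}$ with probability at least $1-1/K$. Let $W_k=\sum_{P\in\cM_k}\exp(-\eta\sum_{j<k}v_j(P))$. Since $\cM_{k+1}\subseteq\cM_k$, Hoeffding's lemma gives $W_{k+1}\le W_k\exp(-\eta\ip{w_k}{v_k}+\eta^2/8)$. If $P^\star$ survives, it follows that
\[
\sum_k\big(\ip{w_k}{v_k}-v_k(P^\star)\big)\le\frac{\ln M}\eta+\frac{\eta K}8=\sqrt{(K/2)\ln M}.
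\]
Otherwise this sum is at most $K$. Finally, $\BE v_k(P_k)=\BE\ip{w_k}{v_k}$ because $v_k$ is deterministic.
\end{proof}

\subsection{Bounding \textsc{Estimation Bias Term}}\label{app:bias}
\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let $f_P(z)$ be the total variation distance between $P(\cdot\mid z)$ and $P^\star(\cdot\mid z)$. Let $D_P(z)=1-\sum_y\sqrt{P(y\mid z)P^\star(y\mid z)}$, so that $f_P^2\le2D_P$. Denote the executed pairs of episode $k$ by $z_{k,0},\dots,z_{k,T_k-1}$. Since $\BP(T_k>h)=\gamma^h$, Lemma~\ref{lem:sim} bounds the bias term by
\[
\BE\sum_kH\ip{d^{\pi_k}_{P^\star}}{f_{P_k}}=\BE\sum_k\sum_{h<T_k}f_{P_k}(z_{k,h}).
\]
The lengths can be drawn in advance, and we condition on them. Their maximum $\bar T$ satisfies
\[
\BE\bar T\le\sum_{h\ge0}\min\{1,K\gamma^h\}\le2H\ln(3K).
\]
Let $\cF_{k,h}$ be generated by the lengths, the first $k-1$ episodes, $P_k$, and the pairs $z_{k,i}$ with $i\le h-J$. Let $\nu_{k,h}$ be the law of $z_{k,h}$ given $\cF_{k,h}$. Put $n_k=\sum_{h<T_k}\nu_{k,h}$ and $N_k=\sum_{j<k}n_j$. We must bound $\BE\sum_k\ip{n_k}{f_{P_k}}$. Lemma~\ref{lem:env}, applied to $P^\star$, gives $n_k\le\bar T\psi$.

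\paragraph{Accuracy on Past Data}
Let $S_k(P)=\sum_{j<k}\sum_{h<T_j}D_P(z_{j,h})$. Each of the following events has conditional probability at least $1-1/K$.
\begin{enumerate}
\item[(i)] $P^\star\in\cM_{K+1}$.
\item[(ii)] $S_k(P)\le\frac12\ln\big(\cL_{k-1}(P^\star)/\cL_{k-1}(P)\big)+\iota$ for all $P$ and $k$.
\item[(iii)] $\ip{N_k}{D_P}\le2S_k(P)+2J\iota$ for all $P$ and $k$.
\end{enumerate}
Event (i) is handled as in the previous proof. For (ii), the factor $e^{D_P(z)}\sqrt{P(y\mid z)/P^\star(y\mid z)}$ has mean $e^{D_P(z)}(1-D_P(z))\le1$ under $y\sim P^\star(\cdot\mid z)$. Apply Ville's inequality to the product of these factors and take a union bound over $P$.

For (iii), fix a residue modulo $J$, and list in time order the steps $(k,h)$ whose index $h$ has that residue. Along this list the fields $\cF_{k,h}$ increase, and each determines all earlier pairs in the list. Any $X\in[0,1]$ satisfies $\BE e^{-X}\le e^{-\BE X/2}$. Therefore the exponential of the running sum of $\frac12\ip{\nu_{k,h}}{D_P}-D_P(z_{k,h})$ is a supermartingale. Apply Ville's inequality for every model and residue, and add the $J$ resulting bounds.

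On these events, the elimination rule gives $S_k(P_k)\le\frac32\iota$. Consequently
\begin{equation}\label{eq:insample}
\ip{N_k}{f_{P_k}^2}\le10J\iota\qquad\text{for all }k.
\end{equation}

\paragraph{Potential Argument}
We argue as in \citet{xie}. Ignore pairs $z$ with $\psi(z)=0$. Call $(k,z)$ early if $N_k(z)<\bar T\psi(z)$, and late otherwise. The sum of $n_k(z)$ over early $(k,z)$ is at most $2\bar TC$. For late $(k,z)$ we have $n_k(z)\le N_k(z)$, and hence $n_k(z)/N_k(z)\le2\ln(N_{k+1}(z)/N_k(z))$. Since $N_{K+1}\le K\bar T\psi$, telescoping gives
\[
\sum_{\text{late }(k,z)}\frac{n_k(z)^2}{N_k(z)}\le\sum_z\bar T\psi(z)\cdot2\ln K\le2\bar TC\ln K.
\]
The Cauchy--Schwarz inequality and \eqref{eq:insample} now yield
\[
\sum_k\ip{n_k}{f_{P_k}}\le2\bar TC+\sqrt{20\,\bar TCJK\iota\ln K}.
\]
If one of the three events fails, the sum is at most $\sum_kT_k$. This contributes at most $3H$ in expectation. Taking expectations over the lengths completes the proof.
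\end{proof}

\section{Omitted Analysis of the Regret Lower Bound}\label{app:lb}
\subsection{Construction of Hard-to-learn MDP Instances}
Fix $q\in[2,\infty]$ and integers $m\ge1$, $t\ge1$ and $1\le b\le A$. Define
\[
p_j=b^{-j/q},\qquad p=\prod_{j=1}^tp_j,\qquad n=mb^t,\qquad G=np=m\,b^{\sum_{j=1}^t(1-j/q)},
\]
and
\[
\sigma=\min\{1,Hp\},\qquad\alpha=\frac{\sigma}{2Hp}\le\frac12,\qquad\rho=\frac{\alpha}{A-1},\qquad N=\frac n\rho,\qquad F=\lfloor M/n\rfloor.
\]
The models are indexed by $\theta=(i,f)\in[n]\times[F]$. They depend on a number $\varepsilon\in(0,1/2]$ chosen below.
\begin{itemize}
\item \emph{Hubs.} The initial state is the root of a tree with $m$ leaves and depth at most $\lceil\log_Am\rceil$, in which every internal node has between $2$ and $A$ children. Repeated splitting into nearly equal parts produces such a tree, and it has at most $2m-1$ nodes. At a node with $c$ children, action $a$ leads to child $a\bmod c$. The leaves are the hubs.
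\item \emph{Thinned trees.} Each hub is the root, at level $0$, of a complete $b$-ary tree of depth $t$. At a node of level $j-1$, where $1\le j\le t$, action $a$ leads to child $a\bmod b$ with probability $p_j$. Otherwise it leads to the hub.
\item \emph{Rooms.} The $n$ nodes of level $t$ are the rooms. Room $i$ consists of the states $(i,x)$ with $x\in\cA^F$, and $x$ is drawn afresh on each entry. Its coordinates are independent, with $\BP(x_f=a)=\rho$ for $a\ne0$ and $\BP(x_f=0)=1-\alpha$. Action $0$ leads to the hub above the room.
\item \emph{Gambles.} Any other action in a room is a gamble. It leads to one of two absorbing states $s^g$ and $s^b$. For $\theta=(i,f)$ and a gamble $z=((i',x),a)$, put
\[
u_\theta(z)=\BI\{i'=i\}\big(\BI\{x_f=a\}-\rho\big),\qquad P_\theta(s^g\mid z)=\tfrac12+\varepsilon u_\theta(z).
\]
\item \emph{Loss.} The loss is $0$ at $s^g$, $1$ at $s^b$ and $1/2$ everywhere else.
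\end{itemize}
The reference model $P_0$ is defined in the same way, with all gambles fair.

\begin{lemma}\label{lem:feat}
The kernels $P_\theta$ have $(\ell_q^D,\,2((t+3)m)^{1/q})$-factorizations with a common map $\mu$, where $D\le2m+1+m\sum_{j=1}^tb^j$.
\end{lemma}
\begin{proof}
Use one basis vector $e_v$ for each node $v$, counting $s^g$, $s^b$ and each room as one node. Let $\nu_v$ be the law of the state on entering $v$, and let $P_\theta(v\mid z)$ be the probability of entering $v$ from $z$. Put $\omega_v=p_j$ if $v$ has level $j\ge1$ in a thinned tree, and $\omega_v=1$ otherwise. Define
\[
\mu(y)=2\sum_v\omega_v\nu_v(y)e_v,\qquad\phi_\theta(z)=\sum_v\frac{P_\theta(v\mid z)}{2\omega_v}e_v.
\]
Then $\ip{\phi_\theta(z)}{\mu(y)}=P_\theta(y\mid z)$. The vector $\phi_\theta(z)$ has at most two nonzero entries, each at most $1/2$, so its dual norm is at most one. For $g:\cS\to[0,1]$ we have $\|\sum_y\mu(y)g(y)\|_q\le2\|\omega\|_q$. For $q<\infty$, level $j$ contributes $mb^jp_j^q=m$ to $\|\omega\|_q^q$. Hence $\|\omega\|_q^q\le2m+1+tm\le(t+3)m$. For $q=\infty$ we have $\|\omega\|_\infty=1$.
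\end{proof}

\subsection{Regret on the Hard Instances}
\begin{proposition}\label{prop}
Suppose that $H\ge\lceil\log_Am\rceil+t+1$, $M\ge(64(t+2)N)^5$ and $K\ge N\ln M/\sigma$. There is a choice of $\varepsilon$ such that every learner satisfies, for some $\theta$,
\[
\cR_K\ge\frac{H^{3/2}\sqrt{AGK\ln M}}{4000\,(t+2)^{3/2}}.
\]
\end{proposition}
\begin{proof}
Put $\Lambda=F^{1/4}$. Since $2n\le N\le M^{1/5}$, we have $F\ge M^{4/5}$, and so
\begin{equation}\label{eq:Lambda}
\Lambda\ge M^{1/5}\ge64(t+2)N.
\end{equation}
Choose
\[
c_0=\frac1{2560(t+2)},\qquad\varepsilon^2=\frac{c_0N\ln\Lambda}{K\sigma}\le c_0.
\]
We write $\BE_\theta$ and $\BE_0$ for expectations under $P_\theta$ and $P_0$, and $\avg_\theta$ for the average over the $nF$ models.

\paragraph{Reduction to Favorable Gambles}
An episode contains at most one gamble. A gamble $z$ at step $h$ lowers the expected discounted loss by $\gamma^{h+1}H\varepsilon u_\theta(z)$ from the baseline $H/2$. Let $u_{k,\theta}$ be $u_\theta$ evaluated at the gamble of episode $k$, and zero if the episode ends without one. Step $h$ is executed with probability $\gamma^h$, so
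\[
\BE_\theta V_k^{\pi_k}=H/2-\gamma H\varepsilon\,\BE_\theta u_{k,\theta}.
\]
For $\theta=(i,f)$, consider the stationary policy that always heads for room $i$ and plays $x_f$ there. Each attempt from the hub lasts at most $t+1$ steps. It ends in a gamble with probability $\zeta=p\alpha=\sigma/(2H)$, and this gamble has $u_\theta=1-\rho\ge1/2$. If $h$ is the step of the gamble along the infinite trajectory, then
\[
\BE\gamma^{h+1}\ge\gamma^{\lceil\log_Am\rceil}\frac{\zeta\gamma^{t+1}}{1-(1-\zeta)\gamma^{t+1}}\ge\frac{\gamma^H\zeta}{\zeta+(t+1)/H}\ge\frac{\sigma}{8(t+2)}.
\]
Here we used $\gamma^H\ge1/4$, which holds because $H\ge2$. The regret under $P_\theta$ is therefore at least
\begin{equation}\label{eq:reg}
H\varepsilon\Big(\frac{K\sigma}{16(t+2)}-\gamma\sum_k\BE_\theta u_{k,\theta}\Big).
\end{equation}

To be in a room at a given step, the learner must have descended on each of the previous $t$ transitions. This has probability at most $p$. Hence, in every model and given any past, an episode executes at most $Hp$ steps in rooms in expectation. In particular, it contains a gamble with probability at most $\sigma$.

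\paragraph{Stopped Likelihood Ratios}
Let $y_k$ be $+1$ or $-1$ according to whether the gamble of episode $k$ leads to $s^g$ or $s^b$, and $0$ if there is no gamble. The likelihood ratio of $P_\theta$ to $P_0$ after $k$ episodes is
\[
L_k(\theta)=\prod_{j\le k}(1+2\varepsilon y_ju_{j,\theta}).
\]
Let $\tau_\theta$ be the first $k$ with $L_k(\theta)>\Lambda$, and $\infty$ if there is none. Define
\[
c_{k,\theta}=L_{k-1}(\theta)\BI\{k\le\tau_\theta\}\in[0,\Lambda],\qquad X_k=\frac1F\sum_\theta c_{k,\theta}u_{k,\theta}.
\]
The weights $c_{k,\theta}$ are determined before episode $k$. Within an episode, all models agree until the outcome of the gamble. Thus any variable $\xi$ that is determined before this outcome satisfies
\begin{equation}\label{eq:com}
\BE_\theta[\BI\{k\le\tau_\theta\}\xi]=\BE_0[c_{k,\theta}\xi].
\end{equation}

The variable $X_k^2$ is at most the sum, over all executed steps of episode $k$ at room states $(i,x)$, of
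\[
\sum_{a\ne0}\Big(\frac1F\sum_fc_{k,(i,f)}\big(\BI\{x_f=a\}-\rho\big)\Big)^2.
\]
This holds however the learner chooses the time and the action of its gamble. The label $x$ is fresh and has independent coordinates. The display therefore has conditional mean at most $(A-1)\rho\Lambda^2/F=\alpha/\Lambda^2$. It follows that
\begin{equation}\label{eq:X}
\BE_0X_k^2\le\frac{Hp\alpha}{\Lambda^2}=\frac{\sigma}{2\Lambda^2},\qquad\BE_0|X_k|\le\sqrt{\sigma\,\BE_0X_k^2}\le\frac\sigma\Lambda.
\end{equation}
The second bound uses that $X_k=0$ in episodes without a gamble. By \eqref{eq:com},
\begin{equation}\label{eq:before}
\avg_\theta\BE_\theta[\BI\{k\le\tau_\theta\}u_{k,\theta}]=\frac{\BE_0X_k}n\le\frac{\sigma}{n\Lambda}.
\end{equation}

\paragraph{The Room Stays Hidden}
Let $Z_k^i=\frac1F\sum_fL_{k\wedge\tau_{(i,f)}}(i,f)$, so that $Z_0^i=1$. If episode $k$ has a gamble in room $i$, then $Z^i$ changes by $2\varepsilon y_kX_k$ and the other coordinates do not change. Under $P_0$ the outcome of a gamble is a fair sign, so these increments are orthogonal. By \eqref{eq:X} and \eqref{eq:Lambda},
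\[
\BE_0\sum_i(Z_k^i-1)^2\le\frac{2\varepsilon^2K\sigma}{\Lambda^2}=\frac{2c_0N\ln\Lambda}{\Lambda^2}\le1.
\]
Hence $\BE_0\max_iZ_k^i\le2$ for all $k\le K$.

\paragraph{Stopping Is Unlikely}
For $\theta=(i,f)$ we have
\[
u_{k,\theta}^2\le|u_{k,\theta}|\le u_{k,\theta}+2\rho\,\BI\{\text{episode $k$ has a gamble in room }i\}.
\]
Also $\frac1F\sum_fc_{k,(i,f)}\le Z_{k-1}^i$. Using \eqref{eq:com}, \eqref{eq:before} and $1/\Lambda\le\rho$, we obtain
\[
\avg_\theta\BE_\theta[\BI\{k\le\tau_\theta\}u_{k,\theta}^2]\le\frac1n\Big(\frac\sigma\Lambda+2\rho\sigma\,\BE_0\max_iZ^i_{k-1}\Big)\le\frac{5\sigma}N.
\]
Write $\bar L_\theta=L_{K\wedge\tau_\theta}(\theta)$. The chain rule and $\operatorname{KL}(\operatorname{Ber}(\frac12+x),\operatorname{Ber}(\frac12))\le4x^2$ give
\[
\avg_\theta\BE_\theta\ln\bar L_\theta\le\frac{20\varepsilon^2K\sigma}N=20c_0\ln\Lambda.
\]
The function $x\ln x-x+1$ is nonnegative, and it is at least $x(\ln\Lambda-1)$ for $x>\Lambda$. Since $\BE_0\bar L_\theta=1$,
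\[
\BE_\theta\ln\bar L_\theta=\BE_0[\bar L_\theta\ln\bar L_\theta-\bar L_\theta+1]\ge(\ln\Lambda-1)\,\BP_\theta(\tau_\theta\le K).
\]
As $\ln\Lambda\ge2$, we conclude that $\avg_\theta\BP_\theta(\tau_\theta\le K)\le40c_0=1/(64(t+2))$.

\paragraph{Averaging over the Models}
For $k>\tau_\theta$, the conditional mean of $u_{k,\theta}$ is at most $\sigma$. Together with \eqref{eq:before} and \eqref{eq:Lambda}, this gives
\[
\avg_\theta\sum_k\BE_\theta u_{k,\theta}\le K\sigma\Big(\frac1\Lambda+\frac1{64(t+2)}\Big)\le\frac{K\sigma}{32(t+2)}.
\]
By \eqref{eq:reg}, the average regret is at least
\[
\frac{H\varepsilon K\sigma}{32(t+2)}=\frac{H\sqrt{c_0N\sigma K\ln\Lambda}}{32(t+2)}.
\]
The claim follows from $N\sigma=2(A-1)GH\ge AGH$ and $\ln\Lambda\ge\frac15\ln M$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lb} and~\ref{thm:lbY}}\label{app:params}
\begin{proof}[Proof of Theorem~\ref{thm:lb}]
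Take $q=2$, $t=1$, $m=\lfloor B^2/16\rfloor$ and $b=\min\{A,\lfloor d/(4m)\rfloor\}$. By Lemma~\ref{lem:feat}, the norm bound is $4\sqrt m\le B$ and the dimension is at most $4mb\le d$. We have $B^2/32\le m\le B^2/16$ and $\lfloor d/(4m)\rfloor\ge d/B^2$. Hence $G=m\sqrt b$ lies between $\Gamma/32$ and $\Gamma/8$.

The hypotheses of Proposition~\ref{prop} hold, because $\lceil\log_Am\rceil+2\le3+2\log_AB$ and
\[
N=2n(A-1)\max\{1,Hp\}\le\frac{A^2B^2H}8,\qquad
\frac N\sigma=2(A-1)G\max\Big\{H,\frac bH\Big\}\le A\Gamma\max\Big\{H,\frac AH\Big\}.
\]
The proposition gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbY}]
Let $T:\ell_q^D\to Y$ be given by Lemma~\ref{lem:mp}. Replace $\mu$ by $T\mu$, and replace $\phi_\theta(z)$ by a Hahn--Banach extension of $\phi_\theta(z)\circ T^{-1}$. The kernels do not change. By Lemma~\ref{lem:feat}, they now have $(Y,4((t+3)m)^{1/q})$-factorizations.

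(a) Take $t=\lceil q\rceil-1$, $b=A$ and $m=\lfloor(B/4)^q/(t+3)\rfloor$. The norm bound is at most $B$, and $B\ge10$ ensures that $m\ge1$. We have $G=mA^{\kappa(q)}=\Omega_q(B^qA^{\kappa(q)})$. Moreover,
\[
\lceil\log_Am\rceil+t+1\le q(2+\log_AB),\qquad N\le2HB^qA^{q+1},\qquad1/\sigma\le A^q.
\]
Since $ABH\ge80$, both $64(t+2)N$ and $N/\sigma$ are at most $(ABH)^{3q}$. Proposition~\ref{prop} applies.

(b) Take $t=b=1$ and $m=A^{\lfloor H\rfloor-2}$. The norm bound is $4$, and $p=\sigma=1$, $G=m$ and $N=2(A-1)mH$. Let $M=\lceil(192N)^5\rceil$ and $K=\lceil N\ln M\rceil$. Then $\ln M=O(H\ln A)$, $K\ge A^{H-3}$ and $AGH\ln M\ge K/4$. Proposition~\ref{prop} gives regret $\Omega(HK)$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:known}]
Use the instance of Theorem~\ref{thm:lb}, and add one orthonormal coordinate $e_\theta$ for each model. Set $u_\theta=0$ outside gambles, and let $\phi_0$ be the feature map of $P_0$, defined as in Lemma~\ref{lem:feat}. Put
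\[
\phi(z)=\phi_0(z)+\frac1{2\sqrt F}\sum_\theta u_\theta(z)e_\theta,\qquad
\mu_\theta(y)=\mu(y)+2\varepsilon\sqrt F\big(\BI\{y=s^g\}-\BI\{y=s^b\}\big)e_\theta.
\]
Then $\ip{\phi(z)}{\mu_\theta(y)}=P_\theta(y\mid z)$, and $\phi$ does not depend on $\theta$. At a gamble, $\|\phi(z)\|^2\le1/8+1/4$, and elsewhere $\phi=\phi_0$. For $g:\cS\to[0,1]$,
\[
\Big\|\sum_y\mu_\theta(y)g(y)\Big\|^2\le4(3m+1)+4\varepsilon^2F.
\]
If $B\ge6$, then $m\ge2$. If $K\ge MN\ln M/\sigma$, then $\varepsilon^2F\le1$. Under both conditions the right side is at most $16m\le B^2$.
\end{proof}

\section{Auxiliary Lemmas}
The following results are used without proof.

\begin{lemma}[Little Grothendieck theorem; see Section 5 of \citet{pisier12}]\label{lem:gt}
Let $\cS$ be finite, and let $T$ be a linear map from $\ell_\infty(\cS)$ to a real Hilbert space. There is a probability measure $\nu$ on $\cS$ such that $\|Tg\|^2\le\frac\pi2\|T\|^2\ip{\nu}{g^2}$ for all $g$.
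\end{lemma}

\begin{lemma}[\citet{mp}]\label{lem:mp}
Let $Y$ be an infinite-dimensional Banach space, and let $q=q_Y\in[2,\infty]$. For every $D$ there is a linear map $T:\ell_q^D\to Y$ with $\|v\|_q\le\|Tv\|\le2\|v\|_q$ for all $v$.
\end{lemma}

\begin{lemma}[\citet{zinkevich}]\label{lem:ogd}
Consider projected gradient descent with step $\eta$ on a closed convex set of diameter $D$ in a Euclidean space. Against $K$ linear losses of dual norm at most $L$, its regret is at most $D^2/(2\eta)+\eta KL^2/2$.
\end{lemma}

\begin{lemma}[Ville's inequality]
A nonnegative supermartingale that starts at $1$ ever reaches $x>0$ with probability at most $1/x$.
\end{lemma}

\begin{lemma}[Simulation lemma; see, e.g., \citet{repucb}]\label{lem:sim}
Let $V^\pi_P(y)\in[0,H]$ be the value of $\pi$ from state $y$, under a kernel $P$ and a loss $\ell$ with values in $[0,1]$. Then
\[
\ip{d^\pi_{P^\star}-d^\pi_P}{\ell}=\gamma\ip{d^\pi_{P^\star}}{(P^\star-P)V_P^\pi}\le H\ip{d^\pi_{P^\star}}{f_P},
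\]
where $f_P(z)$ is the total variation distance between $P(\cdot\mid z)$ and $P^\star(\cdot\mid z)$.
\end{lemma}

\end{document}
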